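# ON THE MINIMAX RATES OF EMPIRICAL BAYES PREDICTION FROM LINEAR MEASUREMENTS WITH UNKNOWN ERROR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent vector with an unknown distribution on a known subspace is observed, for each of $n$ units, with independent mean zero errors. The error distributions are unknown and are equal within known groups of coordinates. This covers repeated measurements, random trend panels, and two-way layouts. We study the posterior mean of a linear function of the latent vector, with no lower bound on any characteristic function. Its behavior is governed by one rational number $\gamma\in[0,1]$, computed from the sparsest vectors in the subspace and the sparsest $\{0,\pm1\}$-vectors orthogonal to it. The posterior mean is identified for all distributions with finite means if and only if $\gamma>0$. Over classes with exponential moments and super smooth errors of order $\rho<1$, the minimax regret is $n^{-\gamma/2+o(1)}$, against $n^{-1/2+o(1)}$ when the error distributions are known. With i.i.d. errors, the slope of a linear trend has $\gamma=0$, $3/4$, and $1$ for three, four, and five periods. In a two-way layout with i.i.d. errors, $\gamma$ is an edge connectivity divided by the girth, capped at one.

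## 1. Introduction

This paper asks how well a latent variable can be predicted from several noisy measurements when none of the underlying distributions is known. The distributions themselves have been studied at length. Building on Kotlarski (1967), Li and Vuong (1998) and Comte and Kappus (2015) estimated them from two repeated measurements. Bonhomme and Robin (2010) and Arellano and Bonhomme (2012) treated factor models and random coefficient panels. Kurisu and Otsu (2022a, hereafter KO) obtained uniform convergence rates under weak moment conditions, which were later improved by Kurisu and Otsu (2022b) and Chen and Zhang (2024).

KO motivate uniform rates by the use of these estimators as inputs to other procedures. A leading use is the conditional mean of the latent variable given the measurements. It is the best predictor of an individual effect, and conditional means of this kind underlie the errors-in-variables estimator of Li (2002). An analysis that passes through the latent densities has two drawbacks. It requires lower bounds on unknown characteristic functions, and for normal errors and finitely smooth latent densities it yields only logarithmic rates (Fan, 1991). We determine when the prediction problem itself is free of these drawbacks.

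The answer depends on the arithmetic of the measurement design. We consider $Y=X+\epsilon$, where $X$ has an arbitrary distribution on a known subspace $V\subset\mathbb R^L$, and we wish to predict $\theta=z'X$. Suppose for the moment that the errors are i.i.d. with mean zero. Let $d$ be the smallest number of nonzero entries of a vector $v\in V$ with $z'v\ne0$. Let $g$ be the smallest number of nonzero entries of a nonzero vector in $V^\perp$ *whose entries are all $0$ or $\pm1$*, with $g=\infty$ if there is none. Put
$$\gamma=\min\{1,d/g\}.$$
We obtain three results.

- The function $E[\theta|Y]$ is identified for all distributions with finite means if and only if $\gamma>0$. In that case it is given by a closed formula, even when the distribution of $X$ is not identified.
- Under exponential moments and an upper bound of the form $C\exp(-|u|^\rho/C)$, $\rho<1$, on the error characteristic function, the minimax regret is $n^{-\gamma/2+o(1)}$. This class includes normal errors.
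- If the error distribution is revealed, the minimax regret over the same class is $n^{-1/2+o(1)}$ for every design. So ignorance of the errors leaves the exponent unchanged exactly when $\gamma=1$.

A weighted version of $d/g$ covers errors whose distributions differ across groups of coordinates. Plain replicates are a boundary case, in which $\gamma$ is zero or one. Our main interest is in general designs, where every rational exponent in $[0,1]$ occurs. For polynomial trends, $g$ is given by the Prouhet–Tarry–Escott problem. For two-way layouts, $d$ is an edge connectivity and $g$ is the girth.

For known errors, it is classical that posterior means can be computed without deconvolution (Robbins, 1956; Efron, 2011; Raphan and Simoncelli, 2011; Torres, 2026). For known normal errors and light-tailed $X$, the regret is of order $n^{-1}$ up to logarithms (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021). For unknown errors, the closest work is Ignatiadis *et al.* (2023). They regress one replicate on the others, and so compete with a predictor that uses $L-1$ measurements, in a model that need not be additive. Zeros of characteristic functions are allowed by Evdokimov and White (2012), under conditions on the zeros, and by Capitao-Miniconi, Gassiat and Lehéricy (2024), for light-tailed signals and with logarithmic rates for the density. We are not aware of an earlier identification criterion or minimax rate for posterior means in general linear designs with unknown errors.

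Section 2 states the theorems. Section 2.1 gives examples and comparisons, and Section 2.2 presents the stability inequality behind the upper bounds. Section 3 discusses implications and open questions. All proofs are in the appendices.

## 2. Main result

We observe i.i.d. copies $Y^{(1)},\dots,Y^{(n)}$ of
$$Y=X+\epsilon\in\mathbb R^L.\tag{1}$$
A *design* consists of a subspace $V\subset\mathbb R^L$, a vector $z\notin V^\perp$, and a partition of $\{1,\dots,L\}$ into groups. We write $G_t$ for the group containing $t$. The design is known and does not change with $n$.

**Assumption M.** *$X$ takes values in $V$. The variables $X,\epsilon_1,\dots,\epsilon_L$ are independent and integrable, and $E[\epsilon_t]=0$. If $s\in G_t$, then $\epsilon_s$ and $\epsilon_t$ have the same distribution.*

A *model* is a collection of distributions satisfying Assumption M. The coordinates of $X$ may depend on each other in any way. Let $\mathrm i=\sqrt{-1}$, let $\mathbf e_t$ be the $t$-th unit vector, and let $\varphi_X$ and $\varphi_t$ be the characteristic functions of $X$ and $\epsilon_t$. With $\theta=z'X$, define $m(y)=E[\theta|Y=y]$ and
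$$\psi(u)=E[e^{\mathrm iu'Y}]=\varphi_X(u)\prod_t\varphi_t(u_t),\qquad M(u)=E[\theta e^{\mathrm iu'Y}],\qquad M_t(u)=E[X_te^{\mathrm iu'Y}].$$
The function $M$ is the Fourier transform of $m\,dP_Y$, where $P_Y$ is the distribution of $Y$.

A *sign contrast* is a nonzero vector $c\in V^\perp\cap\{-1,0,1\}^L$. Let $\|c\|_0$ be its number of nonzero entries. Let $g_t$ be the minimum of $\|c\|_0$ over sign contrasts supported in $G_t$, with $g_t=\infty$ if there is none. The support need not contain $t$, so $g_t$ depends only on the group. With $1/\infty=0$, the *exponent of the design* is
$$\gamma=\min\Big\{1,\ \min_{v\in V,\ z'v\neq0}\ \sum_{t:\,v_t\ne0}\frac1{g_t}\Big\}.\tag{2}$$
With a single group, this is $\min\{1,d/g\}$.

Call a set $J\subset\{1,\dots,L\}$ *determining* if $z'v=0$ for every $v\in V$ that vanishes on $J$. Equivalently, there are coefficients $z_{J,t}$ with $z'x=\sum_{t\in J}z_{J,t}x_t$ for all $x\in V$. Then $M=\sum_{t\in J}z_{J,t}M_t$. Note that $\gamma>0$ if and only if $J_0=\{t:g_t<\infty\}$ is determining.

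We first settle identification.

**Theorem 1.** *[Identification]*

*(i) Suppose Assumption M holds and $g_t<\infty$. Take a sign contrast $c$ supported in $G_t$ and an index $j$ with $c_j=1$. Then*
$$M_t(u)=E[Y_te^{\mathrm iu'Y}]-\psi(u)\,\frac{E[(Y_j-E[Y_j])e^{\mathrm iu_tc'Y}]}{E[e^{\mathrm iu_tc'Y}]}\tag{3}$$
*if the denominator is nonzero, and $M_t(u)=0$ otherwise. Consequently, if $\gamma>0$, any two models with the same $P_Y$ have the same $m$, $P_Y$-almost everywhere.*

*(ii) If $\gamma=0$, there are two models with finite moments of all orders that have the same $P_Y$ and different $m$.*

We next introduce the estimator. For an integer $p\ge2$ and $B\ge1$, let $\mathcal P(p,B)$ be the set of models with $E|X_t|^p\le B^p$ and $E|\epsilon_t|^p\le B^p$ for all $t$. Let $\hat\psi$ be the empirical characteristic function, and let $\mathcal U_n=n^{-1}\mathbb Z^L\cap[-n-1,n+1]^L$. Choose a model in $\mathcal P(p,B)$ whose characteristic function $\check\psi$ minimizes
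$$\max_{u\in\mathcal U_n}|\check\psi(u)-\hat\psi(u)|$$
to within $1/n$. The choice can be made measurable by using a countable family whose values on $\mathcal U_n$ are dense. Minimum distance fitting of this kind goes back to Neumann (2007). Let $\hat M$ be the function $M$ of the fitted model, and define
$$\mathcal D_n(\hat M)=\sup_{\|u\|_\infty\le n}|\hat M(u)-M(u)|.$$

Our sharp results use the following tail condition.

**Assumption T.** *For a constant $B_0\ge1$, $E[e^{|X_t|/B_0}]\le2$ and $E[e^{|\epsilon_t|/B_0}]\le2$ for all $t$.*

Under Assumption T, we always take $p=\lceil\log n\rceil$ and $B=B_0p$.

**Theorem 2.** *[Uniform convergence] Let $\gamma>0$, $n\ge3$, and $B\le\sqrt n$. For every model in $\mathcal P(p,B)$,*
$$E[\mathcal D_n(\hat M)]\le Cp^2B\Big(\frac{\log n}n\Big)^{\frac\gamma2(1-\frac1p)},$$
*where $C$ depends only on the design. Under Assumptions M and T, $E[\mathcal D_n(\hat M)]=O(n^{-\gamma/2}(\log n)^{7/2})$ uniformly over models.*

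Theorem 2 requires neither densities nor any condition on characteristic functions. To pass from $M$ to $m$, we need some smoothness of the errors. We use only the upper halves of the ordinary smooth and super smooth conditions in KO, and we impose no smoothness on $X$.

**Assumption OS.** *For constants $\beta>1/2$ and $C_0\ge1$, $|\varphi_t(r)|\le C_0(1+|r|)^{-\beta}$ for all $t$ and $r$.*

**Assumption SS.** *For constants $\rho>0$ and $C_0\ge1$, $|\varphi_t(r)|\le C_0\exp(-|r|^\rho/C_0)$ for all $t$ and $r$.*

Under either assumption, $Y$ has a density $f$. Put $\mu=mf$. Let
$$\Lambda_n=\Big\{u:\prod_t(1+|u_t|)\le n^{\gamma/(2\beta)}\Big\}\ \text{ under OS},\qquad\Lambda_n=\{u:\|u\|_\infty^\rho\le2C_0\log n\}\ \text{ under SS},$$
and define
$$\hat\mu(y)=\frac1{(2\pi)^L}\int_{\Lambda_n}e^{-\mathrm iu'y}\hat M(u)du,\qquad\hat f(y)=\frac1{(2\pi)^L}\int_{\Lambda_n}e^{-\mathrm iu'y}\check\psi(u)du.\tag{4}$$
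Where $\hat f>0$, let $\hat m$ be $\hat\mu/\hat f$ clipped to $[-R_n,R_n]$, with $R_n=(\log n)^2$. Elsewhere let $\hat m=0$. The *regret*
$$\mathcal R(\hat m)=\int(\hat m-m)^2dP_Y$$
is the mean squared error of $\hat m$ for a new unit, minus that of the Bayes predictor based on all $L$ measurements.

**Theorem 3.** *[Prediction] Let $\gamma>0$, and suppose Assumptions M and T hold. There is a constant $\kappa$ such that the following bounds hold uniformly over models.*

*(i) Under Assumption SS, for every fixed $c_0>0$,*
$$E[\mathcal R(\hat m)]+E\Big[\sup_{y:f(y)\ge c_0}|\hat m(y)-m(y)|\Big]=O\big(n^{-\gamma/2}(\log n)^\kappa\big).$$

*(ii) Under Assumption OS, $E[\mathcal R(\hat m)]=O\big(n^{-\frac\gamma2(1-\frac1{2\beta})}(\log n)^\kappa\big)$.*

Our main theorem shows that the exponent $\gamma/2$ cannot be improved in any design. Let $\mathcal P_{\rm SS}$ be the set of models satisfying Assumptions M, T, and SS.

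**Theorem 4.** *[Minimax exponent] Fix a design and $0<\rho<1$. Let $B_0$ and $C_0$ exceed a constant that depends only on the design and $\rho$. Then, with infima over all estimators,*
$$\inf_{\tilde m}\sup_{\mathcal P_{\rm SS}}E[\mathcal R(\tilde m)]=n^{-\gamma/2+o(1)},\qquad\inf_{\tilde M}\sup_{\mathcal P_{\rm SS}}E[\mathcal D_n(\tilde M)]=n^{-\gamma/2+o(1)}.$$

In particular, no polynomial rate holds uniformly when $\gamma=0$. By Theorem 2, the second equality remains true if Assumption SS is dropped. Finally, we give the benchmark with known errors.

**Theorem 5.** *[Known errors] In the setting of Theorem 4, suppose the estimators may depend on the true error distributions. Then the minimax regret over $\mathcal P_{\rm SS}$ is $n^{-1/2+o(1)}$ for every design.*

### 2.1. Remarks on Theorems 1–5

**Remark 1** (Repeated measurements and comparison with KO). Let $V$ be spanned by $(1,\dots,1)'$. Then $g_t=2$ if $|G_t|\ge2$, and $g_t=\infty$ otherwise. So $\gamma=1$ as soon as two measurements share an error distribution, as in KO's main model. If all error distributions may differ, as in KO's Remark 4, then $\gamma=0$ for any number of measurements. The distinction is immaterial for Kotlarski's lemma with nonvanishing characteristic functions, but it is decisive here.

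For $L=2$, the ratio in (3) is the one in the identification formula of Evdokimov (2010), quoted in KO's Remark 4. That formula integrates the ratio from zero, and so cannot cross an interval of zeros. Equation (3) evaluates it at one point, as in the known-error formula of Raphan and Simoncelli (2011). It therefore applies even when the errors have compactly supported characteristic functions, in which case $\varphi_X$ is in general not identified at high frequencies.

**Remark 2** (Random trends). Let $X_t$ be a random polynomial of degree at most $k$ in $t=1,\dots,L$, where $L>k$. Let $\theta$ be the coefficient of $t^k$, and let the errors be i.i.d. Then $d=L-k$. A sign contrast is a pair of disjoint nonempty subsets of $\{1,\dots,L\}$ with equal power sums of orders $0,\dots,k$. This is the Prouhet–Tarry–Escott problem (see Borwein, 2002). By Newton's identities, each subset has at least $k+1$ elements.

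For $k=1$, the first solution is $\{1,4\},\{2,3\}$. For $k=2$, there is none with $L\le6$, because $1+\dots+6$ is odd, and $\{1,5,6\},\{2,3,7\}$ is a solution. This gives the following exponents.

| Trend | $\gamma=0$ | $0<\gamma<1$ | $\gamma=1$ |
|---|---|---|---|
| Linear | $L\le3$ | $\gamma=3/4$ at $L=4$ | $L\ge5$ |
| Quadratic | $L\le6$ | $\gamma=5/6$ at $L=7$ | $L\ge8$ |

For instance, the minimax regret in Theorem 4 for a slope observed over four periods is $n^{-3/8+o(1)}$.

**Remark 3** (Two-way layouts). Index the measurements of a unit by the edges $(i,j)$ of a connected bipartite multigraph. Let $X_{ij}=\alpha_i+\beta_j$, with i.i.d. errors. Let $\theta$ be $\alpha_i+\beta_j$ or $\beta_j-\beta_{j'}$, so that it involves two vertices.

A vector lies in $V^\perp$ when its entries sum to zero at each vertex. The support of a nonzero such vector contains a cycle, and every cycle with alternating signs is a sign contrast. So $g$ is the girth, where parallel edges form a cycle of length two.

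Vectors in $V$ are differences of the vertex potential $(\alpha,-\beta)$. Hence $d$ is the size of the smallest edge cut separating the two vertices. By Menger's theorem,
$$\gamma=\min\Big\{1,\ \frac{\text{maximal number of edge-disjoint paths between the two vertices}}{\text{girth}}\Big\}.$$
A cell effect in a complete $k\times k$ table with $k\ge2$ has $\gamma=\min\{1,k/4\}$. Two vertices joined by $2a$ internally disjoint paths of length $b\ge a$ give $\gamma=a/b$. So every rational exponent occurs.

**Remark 4** (Scope). The rates are worst-case rates. The least favorable error densities vanish on some intervals and, when $\gamma<1$, contain small oscillating components. Faster rates are possible in smaller classes, as the known normal case shows. For $\rho\ge1$ we prove only the upper bounds. Under Assumption OS with large constants, the class contains one of the classes in Theorem 4. The minimax exponent then lies between $\frac\gamma2(1-\frac1{2\beta})$ and $\frac\gamma2$, and we do not determine it.

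### 2.2. Stability inequality for posterior means

The upper bounds rest on a deterministic inequality, proved in Appendix D.

**Lemma 1.** *Consider two models in $\mathcal P(p,B)$, with functions $(\psi,M)$ and $(\tilde\psi,\tilde M)$. Suppose that $|\psi(u)-\tilde\psi(u)|\le\Delta$ for $\|u\|_\infty\le T+1$, where $\Delta>0$. If $\gamma>0$, then*
$$\sup_{\|u\|_\infty\le T}|M(u)-\tilde M(u)|\le Cp^2B\,\Delta^{\gamma(1-1/p)},$$
*where $C$ depends only on the design. If the two models have the same error distributions, the bound holds for every design with $\gamma$ replaced by one.*

**Remark 5.** The lemma applies to any fitted model in $\mathcal P(p,B)$ that reproduces the observed characteristic function. The fitted latent distributions need not be consistent. Only $\psi$ enters, and not its derivatives, so Hoeffding's inequality can take the place of the maximal inequality in KO's Lemma 1.

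**Remark 6.** The exponent can be understood informally as follows. With one group, let $\alpha$ be the $d$-th smallest of the numbers $|\varphi_t(u_t)|$. Then $M(u)$ and $\psi(u)$ are $O(\alpha^d)$. We may discard the $d-1$ worst coordinates and still determine $\theta$. For the remaining coordinates, the denominator in (3) is at least $\alpha^g$ in modulus. The error due to the ratio is thus about $\alpha^d\min\{1,\Delta/\alpha^g\}\le\Delta^\gamma$. This calculation ignores that $\varphi_t'/\varphi_t$ is unbounded near zeros. The proof handles zeros by the multiplicativity of the Mahler measure (Lemma 2).

## 3. Concluding remarks

For linear designs with unknown independent errors, the number (2) decides whether the posterior mean is always identified. Over the classes of Theorem 4, it also gives the minimax exponent. We end with three comments.

- **(i):** The formula can guide data collection. With i.i.d. errors, repeating any one measurement makes $g\le2$, so $\gamma=1$ whenever $d\ge2$. For a linear trend over three periods, a repeated measurement raises $\gamma$ from $0$ to $1$, whereas a fourth period raises it only to $3/4$.
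- **(ii):** The proof of Theorem 3 bounds $E\int|\hat m-m|dP_Y$ at the same rates. This in turn bounds the loss in expected payoff $E[(\theta-c)1\{\text{selected}\}]$ from selecting units by $\hat m>c$ instead of $m>c$.
- **(iii):** The exact exponent under Assumption OS remains open. We have also not addressed the computation of the minimum distance fit, which is a nonconvex problem.

## Appendix A. Proofs of the positive results

In Appendices A and B, $C$ and $c$ (when not a sign contrast) denote positive constants that do not depend on $n$.

### A.1. Proof of Theorem 1 (i)

Since $c'X=0$ and $c$ is supported in $G_t$, for all real $r$,
$$\psi(u_tc+r\mathbf e_j)=\varphi_X(r\mathbf e_j)\,\varphi_t(u_t+r)\prod_{s\ne j}\varphi_t(c_su_t).\tag{5}$$
So the denominator of (3) has modulus $|\varphi_t(u_t)|^{\|c\|_0}$. If it vanishes, then $M_t(u)=E[X_te^{\mathrm iu'X}]\prod_s\varphi_s(u_s)=0$.

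Otherwise, take the logarithmic derivative of (5) at $r=0$ and use $E[X_j]=E[Y_j]$. The ratio in (3) equals $-\mathrm i\varphi_t'(u_t)/\varphi_t(u_t)$. Its product with $\psi(u)$ is $E[\epsilon_te^{\mathrm iu'Y}]$, which proves (3). If $\gamma>0$, then $J_0$ is determining. So $P_Y$ determines $M$, and hence the measure $m\,dP_Y$. □

### A.2. Proof of Theorem 2

Let $\Delta_n=\sup_{\|u\|_\infty\le n+1}|\check\psi(u)-\psi(u)|$. Both functions are $2LB$-Lipschitz in $\|\cdot\|_\infty$, and the true model is feasible. Hence
$$\Delta_n\le2\max_{\mathcal U_n}|\hat\psi-\psi|+(1+4LB)/n.$$
The size of $\mathcal U_n$ is polynomial in $n$. Hoeffding's inequality and a union bound give $E[\Delta_n]\le C\sqrt{\log n/n}$. Lemma 1 and Jensen's inequality yield the first claim.

Under Assumption T, the $p$-th absolute moments are at most $2p!B_0^p\le(B_0p)^p$. The second claim follows because $n^{1/p}\le e$. □

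### A.3. Proof of Theorem 3

At any point where $f>0$ and $|m|\le R_n$,
$$|\hat m-m|f\le2|\hat\mu-\mu|+4R_n|\hat f-f|.\tag{6}$$
Indeed, if $|\hat f-f|\ge f/2$, use $|\hat m-m|\le2R_n$. Otherwise $\hat f>f/2$, and $|\hat m-m|\le|\hat\mu-m\hat f|/\hat f$.

Let $\mathcal E=\{y:\|y\|_\infty\le R_n,\ |m(y)|\le R_n\}$. By Assumption T and Jensen's inequality, $Y$ and $m(Y)$ have uniformly bounded exponential moments. So the complement of $\mathcal E$ contributes $O(1/n)$ to the regret. On $\mathcal E$, (6) and the Cauchy–Schwarz inequality apply, and we obtain
$$\mathcal R(\hat m)\le CR_n^{2+L/2}\big(\|\hat\mu-\mu\|_2+\|\hat f-f\|_2\big)+C/n.$$
We have $|M|+|\psi|\le C\prod_t|\varphi_t(u_t)|$, and $\Lambda_n\subset[-n,n]^L$ for large $n$. By Plancherel's theorem,
$$\|\hat\mu-\mu\|_2+\|\hat f-f\|_2\le C|\Lambda_n|^{1/2}\{\mathcal D_n(\hat M)+\Delta_n\}+C\Big(\int_{\Lambda_n^c}\prod_t|\varphi_t(u_t)|^2du\Big)^{1/2}.$$

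Under Assumption SS, $|\Lambda_n|\le C(\log n)^{L/\rho}$ and
$$\prod_t|\varphi_t(u_t)|\le\frac Cn\exp\Big(-\sum_t\frac{|u_t|^\rho}{2C_0}\Big)\quad\text{for }u\notin\Lambda_n.\tag{7}$$
Theorem 2 gives the regret bound in (i). By Fourier inversion, (7) also gives
$$\|\hat\mu-\mu\|_\infty+\|\hat f-f\|_\infty\le C|\Lambda_n|\{\mathcal D_n(\hat M)+\Delta_n\}+C/n.$$
Since $\mu$ is uniformly bounded, $|m|\le R_n$ on $\{f\ge c_0\}$ for large $n$. So (6) gives the uniform bound.

Under Assumption OS, put $T=n^{\gamma/(2\beta)}$. For $r\ge2$, the set $\{\prod_t(1+|u_t|)\le r\}$ has volume at most $Cr(\log r)^{L-1}$. Thus $|\Lambda_n|\le CT(\log n)^{L-1}$. Summing over dyadic values of $r$ bounds the integral over $\Lambda_n^c$ by $CT^{1-2\beta}(\log n)^{L-1}$. Both terms in the Plancherel bound therefore have expectation of order $T^{1/2}n^{-\gamma/2}$, up to logarithms. This proves (ii). □

### A.4. Upper bounds in Theorems 4 and 5

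For $\gamma>0$, the upper bounds in Theorem 4 follow from Theorems 2 and 3. For $\gamma=0$, use the zero estimators. For Theorem 5, restrict the fit to models with the true error distributions, and repeat A.2 and A.3 with the last statement of Lemma 1. □

## Appendix B. Proofs of the negative results

### B.1. Two competing models

In B.1–B.3 we assume $\gamma<1$. Fix a minimizer $v$ in (2), scaled so that $z'v=1$, and let $S$ be its support. Then $\sum_{t\in S}1/g_t=\gamma$, and so $g_t\ge2$ for $t\in S$.

A *pattern* consists of $\sigma\in\{0,\pm1\}$ and vectors $\pi_t\in\{0,\pm1\}^L$, $t\in S$, that have disjoint supports, with $\pi_t$ supported in $G_t$. A pattern is *resonant* if $\pi_t-\sigma\mathbf e_t\in V^\perp$ for all $t\in S$. It is *basic* if $\pi_t=\sigma\mathbf e_t$ for all $t\in S$.

Choose $\nu\in\mathbb R^L$, with $\nu_t\in(0,1)$ on $S$ and $\nu_t=0$ elsewhere, such that $\nu'v\ne0$ and
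$$\zeta_{\sigma,\pi}:=\sum_{t\in S}\nu_t(\sigma\mathbf e_t-\pi_t)\notin V^\perp\quad\text{for every nonresonant pattern.}$$
This is possible because only finitely many proper subspaces of $\mathbb R^S$ are excluded.

For $\omega\in\{0,1\}$ and a large frequency $N$, we use the following densities for $X$ on $V$ and for $\epsilon_s$ on $\mathbb R$:
$$\begin{aligned}f_X^\omega(x)&=H(x)+2\operatorname{Re}\{K(x-\omega v)e^{\mathrm iN\nu'x}\},\\ f_s^\omega(r)&=A_s(r)+\sum_{t\in S\cap G_s}2\operatorname{Re}\{k_t(r+\omega v_t)e^{\mathrm iN\nu_tr}\}.\end{aligned}\tag{8}$$
The *envelopes* $H,K,A_s,k_t$ are specified below, and $A_s$ depends only on $G_s$.

The density of $Y$ is $f^\omega(y)=\int_Vf_X^\omega(x)\prod_sf_s^\omega(y_s-x_s)dx$. Expanding the product gives one term for each pattern. From $f_X^\omega$ we take $H$, the $K$ term, or its conjugate, according as $\sigma=0,1,-1$. From $f_s^\omega$ we take the $k_t$ term or its conjugate if the $s$-th entry of $\pi_t$ is $1$ or $-1$, and we take $A_s$ if $s$ lies in none of the supports. The resulting term is
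$$\exp\Big(\mathrm iN\sum_t\nu_t\pi_t'y\Big)\int_Ve^{\mathrm iN\zeta_{\sigma,\pi}'x}\,\Phi^\omega_{\sigma,\pi}(x,y)dx,\tag{9}$$
where $\Phi^\omega_{\sigma,\pi}$ is the product of the selected envelopes. The function $\mu^\omega=m^\omega f^\omega$ has the same expansion, with an extra factor $z'x$ under the integral.

The basic term with $\sigma=0$ does not depend on $\omega$. For the basic terms with $\sigma=\pm1$, substitute $x+\omega v$ for $x$. Since $v$ vanishes off $S$, this removes $\omega$ from all envelopes and changes $z'x$ to $z'x+\omega$. Therefore
$$\begin{aligned}f^1-f^0&=\text{nonbasic terms},\\ \mu^1-\mu^0&=2\operatorname{Re}\{e^{\mathrm iN\nu'y}W(y)\}+\text{nonbasic terms},\end{aligned}\tag{10}$$
where
$$W(y)=\int_VK(x)\prod_{t\in S}k_t(y_t-x_t)\prod_{s\notin S}A_s(y_s-x_s)dx.$$

### B.2. Proof of Theorem 1 (ii)

Let $b$ and $b_V$ be even Schwartz probability densities on $\mathbb R$ and $V$ with compactly supported Fourier transforms. Normalized squares of Fourier transforms of even smooth bumps have these properties. Take
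$$H=\tfrac12\{b_V+b_V(\cdot-v)\},\quad K=\tfrac14b_V,\quad A_s=\frac1{3|S|}\sum_{t\in S}\{b+b(\cdot+v_t)+b(\cdot-v_t)\},\quad k_t=\frac b{6|S|}.$$
The functions in (8) are nonnegative. For large $N$, their oscillating parts have zero integral and zero first moment. So (8) defines two models with all moments finite.

As functions of $x\in V$, both $\Phi^\omega_{\sigma,\pi}$ and $z'x\,\Phi^\omega_{\sigma,\pi}$ have Fourier transforms supported in a ball that does not depend on $y$ or $N$. Hence all nonresonant terms vanish for large $N$. Since $g_t=\infty$ on $S$, Lemma 3 shows that every resonant pattern is basic.

By (10), $f^1=f^0$ and $\mu^1-\mu^0=2\cos(N\nu'y)W(y)$. The function $W$ is nonnegative and has positive integral. So $m^1\ne m^0$ with positive probability. □

### B.3. Lower bounds in Theorem 4 for $\gamma<1$

We use Le Cam's two-point bound. Let $\mathsf H^2=\int(\sqrt{f^1}-\sqrt{f^0})^2$. If $n\mathsf H^2\le1/4$, the two distributions of the sample are at total variation distance at most $1/2$. Then, for all estimators,
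$$\begin{aligned}\max_\omega E_\omega[\mathcal R(\tilde m)]&\ge\tfrac18\int(m^1-m^0)^2\min\{f^0,f^1\},\\ \max_\omega E_\omega[\mathcal D_n(\tilde M)]&\ge\tfrac14\sup_{\|u\|_\infty\le n}|M^1-M^0|.\end{aligned}\tag{11}$$
We construct a cube of probability of order $n^{-\gamma/2}$ on which the posterior means differ. The densities will differ appreciably only at points where they are large.

**Step 1: geometry.** Let $I=\bigcup_{t\in S}G_t$. Since $g_t\ge2$ on $S$, no $\mathbf e_s$ with $s\in I$ lies in $V^\perp$. So there is $w\in V$ with $w_s\ne0$ for all $s\in I$.

Given numbers $(\xi_j)_{j\in I}$, call $\xi_jw$ the $j$-th *mask*. The *centers* are $0$, $v$, and the masks. Put $Z_t=\{-\xi_tw_t,0,-v_t\}$ for $t\in S$, and $Z_t=\{-\xi_tw_t\}$ for $t\in I\setminus S$. Choose the $\xi_j$ so that, for all $s,t,j\in I$,
$$\begin{aligned}&\xi_tw_t\notin\{0,v_t\},\\ &\xi_jw_s-x_s\notin Z_t-Z_t\quad\text{if }j\ne t\text{ and }x\text{ is a center other than the }j\text{-th mask}.\end{aligned}\tag{12}$$
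In the second line, neither $x$ nor $Z_t$ depends on $\xi_j$. So (12) excludes only finitely many hyperplanes.

Fix $h\in(0,1)$ such that all exclusions in (12) hold with distance greater than $10h$, and $|v_t|>10h$ on $S$. Let $D_0$ be the largest sup norm of a center. Define
$$y_s^*=20(1+D_0)s\quad(1\le s\le L),\qquad Z=\bigcup_{t\in I}(y_t^*+Z_t).$$
Distinct points of $Z$ are more than $10h$ apart. Two points of $Z$ within $2D_0+10h$ of each other belong to the same cluster $y_t^*+Z_t$.

Say that a coordinate $s\in I$ *blocks* the $j$-th mask at $y$ if $y_s-\xi_jw_s$ is within $5h$ of $Z$. A coordinate blocks at most one mask. Indeed, if it blocked masks $j\neq j'$, then $\xi_jw_s-\xi_{j'}w_s$ would be within $10h$ of some $Z_t-Z_t$. One of $j,j'$ differs from $t$, so this contradicts the choice of $h$.

Let $U$ be the set of $y$ at which some mask is blocked by no coordinate. The cube $\mathcal Q=\{\|y-y^*\|_\infty\le h/8\}$ is disjoint from $U$, because on $\mathcal Q$ coordinate $j$ blocks mask $j$.

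**Step 2: envelopes.** Fix $\rho_1\in(\rho,1)$. There is a function $0\le\chi\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$, with $|\chi^{(k)}|\le C^{k+1}k^{k/\rho_1}$ for all $k$ (Hörmander, 1990, Sections 1.3–1.4). Write $\chi_a(r)=\chi(r/a)$ for real $r$, and $\chi_a(x)=\prod_s\chi_a(x_s)$ for $x\in V$. With a large constant $C_1$, put
$$N=(C_1\log n)^{1/\rho_1},\qquad\vartheta=e^{-N^\rho},\qquad\eta_t=n^{-1/(2g_t)}.$$
Then $\vartheta\to0$, $\vartheta=n^{-o(1)}$, and $\prod_{t\in S}\eta_t=n^{-\gamma/2}$.

Let $H$ be the density proportional to the sum of $\chi_h(\cdot-x)$ over the centers $x$. For $s\notin I$, let $A_s$ be the density proportional to $\operatorname{sech}$. For $s\in I$, let it be the density proportional to
$$\operatorname{sech}(r)\Big\{1-\sum_{a\in Z}\chi_{4h}(r-a)\Big\}+\sum_{t\in S\cap G_s}\eta_t\{\chi_h(r-y_t^*)+\chi_h(r-y_t^*+v_t)\}.$$
The normalizing constants are bounded away from zero and infinity. With $\partial_v$ the derivative along $v$, let
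$$K=\vartheta\Big(1+\frac{\partial_v}{\mathrm iN\nu'v}\Big)\chi_{h/2},\qquad k_t(r)=\vartheta\eta_t\Big(1+\frac1{\mathrm iN\nu_t}\frac d{dr}\Big)^2\chi_{h/2}(r-y_t^*).$$

The oscillating part of $f_X^\omega$ is a derivative of a compactly supported function, and the oscillating parts of $f_s^\omega$ are second derivatives of such functions. So they change neither the total masses nor the error means. Since $\vartheta\to0$, for large $n$ we have
$$H/2\le f_X^\omega\le2H,\qquad A_s/2\le f_s^\omega\le2A_s.$$
The error means are bounded and do not depend on $\omega$. Subtracting them shifts $Y$ by a known vector, which affects none of the quantities in (11), so we leave this centering implicit. Assumption T holds for large $B_0$.

By Cauchy's estimate for $\operatorname{sech}$ and Leibniz's rule, each of $A_s$ and $k_t/(\vartheta\eta_t)$ has $k$-th derivative bounded by $C^{k+1}k^{k/\rho_1}e^{-|r|}$. Integrate by parts $k$ times, with $k$ the integer part of a small multiple of $|u|^{\rho_1}$. This bounds their Fourier transforms by $Ce^{-c|u|^{\rho_1}}$, and hence by $Ce^{-|u|^\rho}$. Since $|u|^\rho\le|u\pm N\nu_t|^\rho+N^\rho$, the choice of $\vartheta$ gives $|\varphi_s^\omega(u)|\le Ce^{-|u|^\rho}$. So both models lie in $\mathcal P_{\rm SS}$.

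Apply the same integration by parts to (9), along a direction in $V$ that is not orthogonal to $\zeta_{\sigma,\pi}$. The integrand is supported in a fixed compact set of $x$. For large $C_1$, every nonresonant term of $f^\omega$ or $\mu^\omega$ is therefore bounded by
$$Ce^{-cN^{\rho_1}}e^{-\|y\|_1}\le Cn^{-2}e^{-\|y\|_1}.\tag{13}$$

**Step 3: nonbasic resonant terms.** By Lemma 3, each such term is bounded by
$$C\prod_{t\in S}(\vartheta\eta_t)^{\|\pi_t\|_0}e^{-\|y\|_1}\le C\vartheta n^{-1/2}e^{-\|y\|_1}.\tag{14}$$
We claim that it vanishes outside $U$. By Lemma 3, the support of some $\pi_t$ contains two distinct indices $s,s'\in I$. Suppose the integrand is nonzero at some point of $V$. That point is within $h$ of a center $x$ in sup norm. Then both $y_s-x_s$ and $y_{s'}-x_{s'}$ are within $2h$ of $y_t^*-\omega v_t\in y_t^*+Z_t$. There are two cases.

- If $x$ is a mask, then $s$ and $s'$ both block it, and so block no other mask.
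- If $x\in\{0,v\}$ and $s$ blocks mask $j$, then $\xi_jw_s-x_s$ is within $7h$ of $Z_t-Z_t$. By (12), $j=t$. The same holds for $s'$.

In both cases, $s$ and $s'$ together block at most one mask. So at most $|I|-1$ of the $|I|$ masks are blocked, and $y\in U$.

**Step 4: the two models are indistinguishable.** Let $y\in U$, and let $x$ be within $h$ of an unblocked mask. For every $s\in I$, the point $y_s-x_s$ is more than $4h$ from $Z$. Hence $f^\omega(y)\ge ce^{-\|y\|_1}$ on $U$. By (10), (13), (14), and Step 3,
$$\mathsf H^2\le\int_U\frac{(f^1-f^0)^2}{f^0}+\int_{U^c}|f^1-f^0|\le C(\vartheta^2n^{-1}+n^{-2})=o(1/n).$$

**Step 5: the posterior means are separated.** Let $y\in\mathcal Q$.

- If $x$ is within $h$ of mask $j$, then $A_j(y_j-x_j)=0$.
- If $x$ is within $h$ of $0$ or $v$, then $A_t(y_t-x_t)\le C\eta_t$ for all $t\in S$.
- If $\|x\|_\infty\le h/8$, then $A_t(y_t-x_t)\ge c\eta_t$ for $t\in S$, and $A_s(y_s-x_s)\ge c$ for $s\notin S$.

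It follows that $cn^{-\gamma/2}\le f^\omega\le Cn^{-\gamma/2}$ on $\mathcal Q$. Moreover, uniformly on $\mathcal Q$,
$$W(y)=\vartheta^{|S|+1}n^{-\gamma/2}\{W_0(y)+O(1/N)\},$$
where
$$W_0(y)=\int_V\chi_{h/2}(x)\prod_{t\in S}\chi_{h/2}(y_t-y_t^*-x_t)\prod_{s\notin S}A_s(y_s-x_s)dx\ge c.$$

On $\mathcal Q$, the nonbasic terms in (10) are $O(n^{-2})$ by (13) and Step 3. The set $\mathcal Q'=\{y\in\mathcal Q:|\cos(N\nu'y)|\ge1/2\}$ has volume at least $|\mathcal Q|/2$ for large $n$. On this set,
$$|\mu^1-\mu^0|\ge c\vartheta^{L+1}n^{-\gamma/2}.\tag{15}$$
Now $(m^1-m^0)f^1=\mu^1-\mu^0-m^0(f^1-f^0)$, and $m^0$ is bounded because $X$ is. So $|m^1-m^0|\ge c\vartheta^{L+1}$ on $\mathcal Q'$. By (11), the minimax regret is at least
$$c\vartheta^{2L+2}n^{-\gamma/2}=n^{-\gamma/2-o(1)}.$$

Finally, Fourier inversion and (7) give
$$\|\mu^1-\mu^0\|_\infty\le C(\log n)^{L/\rho}\sup_{\|u\|_\infty\le n}|M^1-M^0|+C/n.$$
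Together with (15) and (11), this proves the lower bound for $\mathcal D_n$. □

### B.4. Lower bounds in Theorem 5, and in Theorem 4 for $\gamma=1$

The following construction applies to every design and uses one fixed error distribution. Take $v\in V$ with $z'v=1$, and let $S$ be its support. Put
$$h=\min_{t\in S}|v_t|/20,\qquad D=20(L+1)\|v\|_\infty,\qquad Z=\{tD-(t+1)v_t:t\in S\},\qquad R=2(L+1)D.$$
Before centering, let every error have the density $A$ proportional to
$$\{\chi_R+(1-\chi_R)\operatorname{sech}\}\Big\{1-\sum_{a\in Z}\chi_{4h}(\cdot-a)\Big\}.$$
The masks are now $(j+1)v$, $j\in S$. In model $\omega$, let $X=\omega v$ with probability $\eta\le1/2$, and otherwise let $X$ be uniform on the masks. As in Step 2, both models lie in $\mathcal P_{\rm SS}$. The coordinates outside $S$ are independent noise with a fixed distribution, so we drop them.

Say that $s\in S$ blocks mask $j$ at $y$ if $y_s-(j+1)v_s$ is within $5h$ of $Z$. Distinct points of $Z$ are at least $0.9D$ apart. The $s$-th entries of distinct masks differ by an amount in $[20h,D/20]$. So each coordinate blocks at most one mask.

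If some mask is unblocked at $y$, then $f^\omega(y)\ge ce^{-\|y\|_1}$ and $|f^1(y)-f^0(y)|\le C\eta e^{-\|y\|_1}$. Otherwise, each coordinate blocks exactly one mask. Then, for both values of $\omega$, each $y_s-\omega v_s$ is at a distance in $[15h,D/10]$ from a point of $Z$. The density $A$ takes the same positive value at all such points, so $f^1(y)=f^0(y)$. Hence $\mathsf H^2\le C\eta^2$.

On the cube $\{y:|y_t-tD|\le h\text{ for }t\in S\}$, all masks are blocked and contribute nothing to the density. There $m^\omega=\omega$ and $f^\omega\ge c\eta$. Also $M^1(0)-M^0(0)=\eta$. Take $\eta$ to be a small multiple of $n^{-1/2}$. Then both lower bounds in (11) are at least $cn^{-1/2}$. □

## Appendix C. Lemmas

**Lemma 2.** *Let $p\ge2$ be an integer, $B\ge1$, and $0<\delta\le1$. Let $a$ and $h$ be complex-valued $C^p$ functions on $[-1,1]$ such that*
$$|a|\le1,\quad|a^{(p)}|\le(2B)^p,\quad|h|\le2,\quad|h^{(p)}|\le2(2B)^p,\quad|ah|\le2\delta.$$
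*Then $|a(0)h'(0)|\le66p^2B\delta^{1-1/p}$.*

*Proof.* Let $r_0=\delta^{1/p}/(2B)$, and let $a_p$ and $h_p$ be the Taylor polynomials of order $p-1$ at zero. On $[-r_0,r_0]$, both Taylor remainders are at most $\delta$. So $|a_ph_p|\le6\delta$ there.

Bernstein's growth inequality states that a complex polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $|\zeta+\sqrt{\zeta^2-1}|^k$ at $\zeta\in\mathbb C$, with the branch of larger modulus (DeVore and Lorentz, 1993, Chapter 4). This is at most $(|\zeta|+\sqrt{1+|\zeta|^2})^k\le e^{k|\zeta|}$. Hence $|a_ph_p|\le6e\delta$ on the circle of radius $\varrho=r_0/(2p)$.

For a polynomial $Q$, let $\mathfrak M(Q)$ be the geometric mean of $|Q|$ on this circle. It is multiplicative. If $Q$ has degree $k$, Jensen's formula gives $|Q(0)|\le\mathfrak M(Q)$ and $\varrho|Q'(0)|\le k\,\mathfrak M(Q)$ (Mahler, 1960). Therefore
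$$|a(0)h'(0)|\le\frac p\varrho\,\mathfrak M(a_p)\mathfrak M(h_p)=\frac p\varrho\,\mathfrak M(a_ph_p)\le24e\,p^2B\delta^{1-1/p}.\qquad\square$$

**Lemma 3.** *In the setting of B.1, every nonbasic resonant pattern satisfies $\sum_{t\in S}\|\pi_t\|_0/g_t\ge1$, and $\|\pi_t\|_0\ge2$ for some $t$.*

*Proof.* If $\sigma=0$, some $\pi_t$ is a sign contrast supported in $G_t$. Then $\|\pi_t\|_0\ge g_t\ge2$, and both claims follow.

Otherwise, change all signs if necessary so that $\sigma=1$. Then $v'\pi_t=v_t\ne0$, so the support of each $\pi_t$ meets $S$. These $|S|$ supports are disjoint. Hence each meets $S$ in exactly one index $\tau(t)\in G_t$, and $\tau$ is a permutation of $S$. If $\tau(t)=t$, the equation $v'\pi_t=v_t$ forces the $t$-th entry of $\pi_t$ to be one. If $\tau(t)\ne t$, that entry is zero. So each $\pi_t-\mathbf e_t$ is either zero or a sign contrast supported in $G_t$.

If $\tau$ is the identity, then $\pi_t\ne\mathbf e_t$ for some $t$, and $\|\pi_t\|_0\ge g_t+1$. If not, $\tau$ moves two distinct indices $s,t\in S$ in the same group. Then $g_s=g_t<\infty$ and $2/g_t\le\gamma<1$, so $g_t\ge3$. Both $\|\pi_s\|_0$ and $\|\pi_t\|_0$ are at least $g_t-1\ge2$, and their sum is at least $g_t$. □

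## Appendix D. Proof of Lemma 1

Since $|M|,|\tilde M|\le CB$, we may assume $\Delta\le1$. Suppose $\gamma>0$, put $\delta=\Delta^\gamma$, and fix $u$ with $\|u\|_\infty\le T$. Tildes refer to the second model.

**Step 1: choice of coordinates.** Define
$$\alpha_t=\max\{|\varphi_t(u_t)|,|\tilde\varphi_t(u_t)|\},\qquad\Pi=\prod_{t=1}^L\alpha_t,\qquad q_t=\alpha_t^{g_t}\quad(t\in J_0).$$
Let $q$ be the largest of the values $q_t$ for which $J=\{s\in J_0:q_s\ge q\}$ is determining. It exists because $J_0$ is determining. By maximality, $\{s\in J_0:q_s>q\}$ is not determining. So some $v\in V$ with $z'v\ne0$ vanishes on this set. By (2),
$$\Pi\le\prod_{t\in J_0:\,v_t\ne0}q^{1/g_t}\le q^\gamma.$$
If $q\le\Delta$, then $|M(u)|+|\tilde M(u)|\le CB\Pi\le CB\delta$, and we are done. Assume therefore that $q>\Delta$. Then
$$\Delta\Pi/q_t\le\Delta q^{\gamma-1}\le\delta\qquad\text{for all }t\in J.\tag{16}$$
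There are finitely many determining sets, so it suffices to bound $|M_t(u)-\tilde M_t(u)|$ for $t\in J$.

**Step 2: comparison of the error factors.** Fix $t\in J$. By symmetry, we may assume $\alpha_t=|\tilde\varphi_t(u_t)|$, which is positive. Take a sign contrast $c$ supported in $G_t$ with $\|c\|_0=g_t$ and $c_j=1$. For $|r|\le1$, put
$$a(r)=\varphi_t(u_t+r),\quad b(r)=\varphi_X(r\mathbf e_j),\quad w(r)=\varphi_X(u+r\mathbf e_t)\prod_{s\ne t}\varphi_s(u_s),\quad k=\prod_{s\ne j}\varphi_t(c_su_t).$$
Then $a(r)w(r)=\psi(u+r\mathbf e_t)$ and $a(0)w'(0)=\mathrm iM_t(u)$. By (5), $ka(r)b(r)=\psi(u_tc+r\mathbf e_j)$. Hence
$$|aw-\tilde a\tilde w|\le\Delta,\qquad|kab-\tilde k\tilde a\tilde b|\le\Delta.$$
We have $|k|\le|\tilde k|=\alpha_t^{g_t-1}$. Put $\lambda=k/\tilde k$ and $E_0=\tilde a\tilde b-\lambda ab$. Then $|\lambda|\le1$ and $|E_0|\le\Delta\alpha_t^{1-g_t}$. Also $|\tilde w|\le\Pi/\alpha_t$ and $|\tilde w'|\le B\Pi/\alpha_t$. So (16) gives
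$$|E_0\tilde w|\le\delta,\qquad|E_0\tilde w'|\le B\delta.\tag{17}$$

**Step 3: differentiation.** Let $h=w\tilde b-\lambda b\tilde w$. Then
$$ah=(aw-\tilde a\tilde w)\tilde b+E_0\tilde w,$$
so $|ah|\le2\delta$. For $0\le l\le p$, the $l$-th derivatives of $a,b,w,\tilde b,\tilde w$ are bounded by $B^l$. Hence $|h|\le2$ and $|h^{(p)}|\le2(2B)^p$. Lemma 2 gives $|a(0)h'(0)|\le66p^2B\delta^{1-1/p}$.

At $r=0$ we have $b=\tilde b=1$ and $\lambda a=\tilde a-E_0$. Thus, at $r=0$,
$$ah'=(aw'-\tilde a\tilde w')+(aw\tilde b'-\tilde a\tilde wb')+E_0(b'\tilde w+\tilde w').$$
The first term on the right is $\mathrm i\{M_t(u)-\tilde M_t(u)\}$. By (17), the third is at most $2B\delta$ in modulus. The second is at most $B\Delta+|b'(0)-\tilde b'(0)|$ in modulus.

Because the errors have mean zero, $b'(0)-\tilde b'(0)$ is the derivative at zero of $\psi(r\mathbf e_j)-\tilde\psi(r\mathbf e_j)$. Lemma 2, applied to this function with first factor identically one, bounds it by $66p^2B\delta^{1-1/p}$. Altogether,
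$$|M_t(u)-\tilde M_t(u)|\le135p^2B\delta^{1-1/p},$$
which proves the first claim.

If the error distributions coincide, define $a$ and $w$ as above for any $t$. Then $a=\tilde a$, so $|a(w-\tilde w)|\le\Delta$. Lemma 2 with $h=w-\tilde w$ and $\delta=\Delta$ bounds every $|M_t(u)-\tilde M_t(u)|$ by $66p^2B\Delta^{1-1/p}$. This proves the second claim. □

## References

[1] Arellano, M. and S. Bonhomme (2012) Identifying distributional characteristics in random coefficients panel data models, *Review of Economic Studies*, 79, 987-1020.

[2] Bonhomme, S. and J.-M. Robin (2010) Generalized non-parametric deconvolution with an application to earnings dynamics, *Review of Economic Studies*, 77, 491-533.

[3] Borwein, P. (2002) *Computational Excursions in Analysis and Number Theory*, Springer.

[4] Capitao-Miniconi, J., Gassiat, É. and L. Lehéricy (2024) Deconvolution of repeated measurements corrupted by unknown noise, arXiv:2409.02014.

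[5] Chen, L. and M. Zhang (2024) Faster uniform convergence rates for deconvolution estimators from repeated measurements, *Econometric Theory*, published online.

[6] Comte, F. and J. Kappus (2015) Density deconvolution from repeated measurements without symmetry assumption on the errors, *Journal of Multivariate Analysis*, 140, 31-46.

[7] DeVore, R. A. and G. G. Lorentz (1993) *Constructive Approximation*, Springer.

[8] Efron, B. (2011) Tweedie's formula and selection bias, *Journal of the American Statistical Association*, 106, 1602-1614.

[9] Evdokimov, K. (2010) Identification and estimation of a nonparametric panel data model with unobserved heterogeneity, Working paper.

[10] Evdokimov, K. and H. White (2012) Some extensions of a lemma of Kotlarski, *Econometric Theory*, 28, 925-932.

[11] Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems, *Annals of Statistics*, 19, 1257-1272.

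[12] Hörmander, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer.

[13] Ignatiadis, N., Saha, S., Sun, D. L. and O. Muralidharan (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data, *Journal of the American Statistical Association*, 118, 987-999.

[14] Jiang, W. and C.-H. Zhang (2009) General maximum likelihood empirical Bayes estimation of normal means, *Annals of Statistics*, 37, 1647-1684.

[15] Kotlarski, I. (1967) On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics*, 20, 69-76.

[16] Kurisu, D. and T. Otsu (2022a) On the uniform convergence of deconvolution estimators from repeated measurements, *Econometric Theory*, 38, 172-193.

[17] Kurisu, D. and T. Otsu (2022b) On linearization of nonparametric deconvolution estimators for repeated measurements model, *Journal of Multivariate Analysis*, 189, 104921.

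[18] Li, T. (2002) Robust and consistent estimation of nonlinear errors-in-variables models, *Journal of Econometrics*, 110, 1-26.

[19] Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139-165.

[20] Mahler, K. (1960) An application of Jensen's formula to polynomials, *Mathematika*, 7, 98-100.

[21] Neumann, M. H. (2007) Deconvolution from panel data with unknown error distribution, *Journal of Multivariate Analysis*, 98, 1955-1968.

[22] Polyanskiy, Y. and Y. Wu (2021) Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

[23] Raphan, M. and E. P. Simoncelli (2011) Least squares estimation without priors or supervision, *Neural Computation*, 23, 374-420.

[24] Robbins, H. (1956) An empirical Bayes approach to statistics, *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 157-163.

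[25] Torres, S. (2026) Tweedie calculus, arXiv:2604.14486.
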